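# The Price of Correlated Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online optimization of an unknown function from an arbitrary class $\mathcal F$ when rewards may depend on the whole history, subject only to the finite mixing time condition of Azar, Lazaric and Brunskill (2014). They showed that for locally smooth functions this feedback allows the same regret rate as iid feedback. We determine how much harder it can be in general. We introduce COIN, a method that runs any iid bandit algorithm on correlated rewards, and we prove matching worst-case lower bounds against all algorithms.

If $N$ iid pulls suffice to find a near-optimal arm, then $\widetilde O(\Gamma N\min\{N^{1/4},\log|\mathcal F|\})$ correlated pulls suffice, where $\Gamma$ is the mixing time. Both terms of the minimum are optimal. The exponent $5/4$ is needed even with polynomially many arms, and it is approached by classes of Lipschitz functions on finite-dimensional cubes. An iid regret of order $n^\alpha$ becomes a regret of order $n^{\max\{1/(2-\alpha),\,(4\alpha+1)/5\}}$ and a pseudo-regret of order $n^{(4\alpha+1)/5}$. Both exponents are optimal for every $\alpha\in[1/2,1)$. Finally, we show that the upper and lower bounds apply to policy search in Markov decision processes.

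## 1 Introduction

We consider a learner who maximizes an unknown function by pulling arms and observing rewards that depend on earlier pulls and outcomes. This is the situation of an agent who tries policies on a system that cannot be reset. Azar et al. (2014) proposed a general model for it with a single parameter $\Gamma$, which bounds the expected cumulative deviation of an arm from its long-run mean. Their algorithm HCT-$\Gamma$ attains the regret rates known for locally smooth functions with iid rewards (Kleinberg et al., 2008; Bubeck et al., 2011). This suggests that correlated feedback is as easy as iid feedback, up to a factor that depends on $\Gamma$.

Other work on dependent feedback has also proceeded one structure at a time, for instance finitely many arms (Audiffren and Ralaivola, 2014; Fiez et al., 2018; Hira et al., 2026) or linear rewards with Markovian contexts (Buyukkalayci et al., 2026). Meanwhile, the iid theory has moved to arbitrary function classes (Foster et al., 2021; Hanneke and Wang, 2025; Brukhim et al., 2025). To our knowledge, it was not known whether the two feedback models have the same rates for every class. We show that they do not, and we find the largest possible gap up to logarithmic factors.

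Our upper bounds come from simulating the coin flips that an iid algorithm expects (Sect. 3). An algorithm that makes $N$ pulls tolerates a bias of about $N^{-1/2}$ in each flip. An average of $\Gamma\ell$ consecutive rewards has bias at most $1/\ell$, so averaging over blocks with $\ell=\sqrt N$ would cost $\Gamma N^{3/2}$ pulls. However, a coin flip only requires knowing on which side of a uniform random threshold the average lies. This is usually clear long before the block ends, and stopping early reduces the cost to about $\Gamma N^{5/4}$. For small classes, a second simulator replaces the factor $N^{1/4}$ by $\log|\mathcal F|$.

Our main result is that these costs cannot be improved, even by algorithms designed for the class at hand (Sect. 4). The reason is that an iid learner can gather a little information about each of many arms, whereas transients force a correlated learner to concentrate on few arms. For some classes, concentrated information is polynomially less useful. The hard environments are fully observed Markov decision processes (MDPs). As a consequence, bounded bias span is polynomially weaker than geometric mixing as an assumption for policy search (Sect. 5).

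## 2 Preliminaries

**The optimization problem.** Let $\mathcal X$ be a measurable space of arms and let $\mathcal F$ be a known class of functions $f:\mathcal X\to[1/4,3/4]$. The range keeps Bernoulli noise of constant order. At step $t$ the learner pulls $x_t$ and observes a reward $r_t\in[0,1]$, possibly with a context. An environment specifies the law of this observation given $x_t$ and the history $\mathcal H_{t-1}$ of arms and observations. It does not see the learner's private randomness. We use the mixing assumption of Azar et al. (2014), which implies their ergodicity assumption.

**Assumption 1 (Finite mixing time).** For every history $\mathcal H_s$, arm $x$ and $\ell\ge1$, if $x$ is pulled at steps $s+1,\dots,s+\ell$, then
$$\Big|\,\mathbb E\Big[\sum_{t=s+1}^{s+\ell}\big(r_t-f(x)\big)\,\Big|\,\mathcal H_s\Big]\Big|\le\Gamma .$$

We call such an environment *$\Gamma$-mixing with mean $f$*. In all theorems $\Gamma\ge1$ is a known integer. The *iid environment* returns independent Bernoulli$(f(x_t))$ rewards. It is the hardest iid model, since any reward in $[0,1]$ can be rounded at random to a bit with the same mean.

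**Performance measures.** With $f^*=\sup_x f(x)$, the regret and the pseudo-regret are
$$R_n=nf^*-\sum_{t=1}^n r_t,\qquad \bar R_n=\sum_{t=1}^n\big(f^*-f(x_t)\big).$$
Their expectations agree under iid feedback. Under correlated feedback $R_n$ also includes the transients.

We say that $\mathcal F$ has *iid exponent $\alpha$* if, for every horizon $N$, some algorithm has expected regret $\widetilde O(N^\alpha)$ in the iid environment, uniformly over $\mathcal F$. The notation $\widetilde O$ hides constants and powers of the logarithm of the horizon.

Let $N_{\rm iid}(\mathcal F,\epsilon)$ be the least number of iid pulls with which some algorithm returns an $\epsilon$-optimal arm with probability at least $9/10$, for every $f\in\mathcal F$. Let $N_\Gamma(\mathcal F,\epsilon)$ be the same quantity over all $\Gamma$-mixing environments with mean in $\mathcal F$, with success probability $2/3$. The slack between the two probabilities absorbs a constant in the upper bound and strengthens the lower bounds.

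**Definition 1 (Dimension).** The class $\mathcal F$ has dimension at most $m\ge1$ if, for every $\zeta\in(0,1]$, it has a sup-norm $\zeta$-cover of size at most $(e/\zeta)^m$.

A finite class has dimension at most $\max\{1,\log|\mathcal F|\}$. Any Lipschitz family with finitely many bounded parameters has finite dimension.

**Relationship to other models.** Assumption 1 allows an arm to pay less at the start of each run of consecutive pulls, so it includes a switching cost. It also allows an arm with mean $1/2\pm\eta$ to pay exactly $1/2$ for the first $\Gamma/\eta$ steps of every run. The smaller a signal is, the longer it can be hidden. These two effects produce the two branches of the regret exponent.

## 3 The COIN algorithm

**The general structure.** COIN takes an algorithm $\mathcal A$ designed for $N$ iid pulls and a confidence parameter $\delta\in(0,1)$. When $\mathcal A$ requests an arm $a_j$, COIN pulls that arm in one or more episodes of consecutive steps and answers with a bit $Y_j$. Its parameters are
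$$\iota=2\log(10^5N/\delta),\qquad H=\big\lceil\log_2(100\sqrt{N\iota})\big\rceil,\qquad w_i=4\sqrt{\iota\,2^{-i}} .$$
Within an episode, $\bar r_i$ denotes the average of the first $\Gamma2^i$ rewards. There are two variants, which differ in how they produce the bit.

> **Algorithm 1: COIN-T, answering a request $a$.**
>
> 1. Draw $V$ uniformly from $[0,1]$.
> 2. For $i=0,1,\dots,H$: pull $a$ until the episode has length $\Gamma2^i$. If $|\bar r_i-V|>2w_i$ or $i=H$, stop and return $\mathbb I\{V\le\bar r_i\}$.

**The threshold variant.** COIN-T uses no knowledge of $\mathcal F$. Comparing a uniform variable with shrinking confidence intervals is a known device in simulation (Łatuszyński et al., 2011; Bardenet et al., 2014). Here it lets the accuracy of the coin depend on the bias of $\bar r_H$, which is much smaller than its fluctuations.

**The weighted variant.** COIN-W fixes a $2^{-H}$-cover $\mathcal G$ of $\mathcal F$ by functions with values in $[0,1]$. It keeps a weight $W(g)$ for each $g\in\mathcal G$. The weights start at $1$ and are retained between requests. Let $\psi$ denote clipping to $[-1,1]$, and set
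$$\lambda=\frac1{600H},\qquad M=\big\lceil 2304\,\iota\,(\log|\mathcal G|+2\iota)/\lambda\big\rceil .$$

> **Algorithm 2: COIN-W, answering a request $a$.**
>
> Repeat the following $M$ times.
>
> 1. Predict $q=\sum_gW(g)g(a)/\sum_gW(g)$, and put $d_g=g(a)-q$.
> 2. Draw $I$ with $\mathbb P(I=i)=2^{-i}$ for $1\le i\le H$, and $I=0$ otherwise. Pull $a$ for an episode of length $\Gamma2^I$.
> 3. Put $Z=\bar r_0+2^I(\bar r_I-\bar r_{I-1})$, or $Z=\bar r_0$ if $I=0$.
> 4. Multiply each $W(g)$ by $\exp\big(\psi(\lambda d_g(Z-q))-\lambda d_g^2/6\big)$.
>
> Return a random bit whose mean is the average of the $M$ predictions.

The variable $Z$ is a randomized multilevel estimator (Glynn and Rhee, 2014; Dorfman and Levy, 2022). It is cheap and almost unbiased, but its range is too large for rounding to a bit. COIN-W therefore passes it to an online regression procedure, with clipping in the spirit of Catoni (2012). Paying $\log|\mathcal F|$ to reduce decision making to online regression is an idea we take from Foster et al. (2021).

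## 4 Theoretical Analysis

We first state the simulation guarantee, and then its consequences with the matching lower bounds. All proofs are in the appendices. The *transcript* of $\mathcal A$ consists of its random seed and the $N$ answers, which together determine its requests and its output.

**Theorem 1 (Simulation).** *Run either variant of COIN in a $\Gamma$-mixing environment with mean $f\in\mathcal F$. Every function $\phi\in[0,1]$ of the transcript satisfies*
$$\mathbb E\,\phi\le2\,\mathbb E^{\rm iid}_f\phi+\delta .$$
*Given the past, the expected number of pulls used for a request is at most $\omega$, where $\omega=O(\Gamma N^{1/4}\iota^{3/4})$ for COIN-T, and $\omega=O(\Gamma m\iota^4)$ for COIN-W on a class of dimension at most $m$.*

### 4.1 Regret Analysis

For $\alpha\in[1/2,1)$ define
$$\bar\beta=\frac{4\alpha+1}5,\qquad \beta=\max\Big\{\frac1{2-\alpha},\ \frac{4\alpha+1}5\Big\}.$$

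**Theorem 2 (Regret upper bounds).** *Let $\mathcal F$ have iid exponent $\alpha\in[1/2,1)$ and let $n\ge\Gamma$. Each of the following bounds is achieved by some algorithm, uniformly over $\Gamma$-mixing environments with mean in $\mathcal F$.*

- *(a)* $\mathbb E\bar R_n=\widetilde O\big(\Gamma^{1-\bar\beta}n^{\bar\beta}\big)$.
- *(b)* $\mathbb ER_n\le\widetilde O\big(\Gamma^{1-\beta}n^{\beta}\big)$.
- *(c)* $\mathbb E\bar R_n=\widetilde O\big((\Gamma m)^{1-\alpha}n^\alpha\big)$, *if $\mathcal F$ has dimension at most $m$.*

**Theorem 3 (Regret lower bounds).** *There is a constant $c>0$ such that, for every $\alpha\in[1/2,1)$, there are classes $\mathcal F_\alpha$ and $\mathcal F'_\alpha$ on countable arm sets, both with iid exponent $\alpha$, for which the following holds. For all $n\ge\Gamma$ and every algorithm, in the worst case over $\Gamma$-mixing environments,*

- *(a) $\mathbb E\bar R_n$ and $\mathbb ER_n$ are both at least $c\,\Gamma(n/\Gamma)^{(4\alpha+1)/5}$ on $\mathcal F_\alpha$;*
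- *(b) $\mathbb ER_n\ge c\,\Gamma(n/\Gamma)^{1/(2-\alpha)}$ on $\mathcal F'_\alpha$.*

**Remark (the bounds).** The two theorems identify $\bar\beta$ and $\beta$ as the exact worst-case exponents, and they agree in their dependence on $\Gamma$. The hard classes depend on neither $n$ nor $\Gamma$. In particular, one fixed class has regret $\widetilde O(\sqrt n)$ under iid feedback and minimax pseudo-regret $\widetilde\Theta(\Gamma^{2/5}n^{3/5})$ under correlated feedback. For the regret $R_n$, switching costs dominate when $\alpha<3/4$ and hidden signals dominate when $\alpha>3/4$.

**Remark (when correlation is cheap).** By Thm. 2(c), every class of finite dimension keeps its iid exponent for the pseudo-regret. Particular large classes can also do better than Thm. 2(a,b), as HCT-$\Gamma$ shows. Thm. 3 says that such results must use the structure of the class.

### 4.2 Complexity

**Sample complexity.** The simulation also bounds the cost of finding a good arm.

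**Theorem 4 (Sample complexity upper bound).** *For every $\mathcal F$ and $\epsilon$, with $N=N_{\rm iid}(\mathcal F,\epsilon)$ and dimension at most $m\le\infty$,*
$$N_\Gamma(\mathcal F,\epsilon)=\widetilde O\big(\Gamma N\min\{N^{1/4},m\}\big).$$

**Theorem 5 (Sample complexity lower bounds).** *Let $k$ be a sufficiently large power of $16$. In each of the following cases there is a class with the stated properties such that $N_\Gamma(\mathcal F,\epsilon)>\Gamma k^{5/4}$ for every $\Gamma$.*

- *(a) $\epsilon=1/16$, $N_{\rm iid}=O(k\log^2k)$ and $\log|\mathcal F|\le2k^{1/4}\log k$.*
- *(b) $\epsilon=1/16$, $N_{\rm iid}=O(k\log^2k)$ and $|\mathcal X|\le k^8$.*
- *(c) For any fixed integer $D>16$, the class consists of $1$-Lipschitz functions on $([0,1]^D,\|\cdot\|_\infty)$, $\epsilon=\Theta(k^{-8/D})$ and $N_{\rm iid}=O(k^{1+16/D}\log^2k)$.*

**Remark (the bounds).** Consider all classes with $N_{\rm iid}\le N$ and $\log|\mathcal F|\le m$, for $N$ and $m$ above an absolute constant. By Thm. 4 and Thm. 5(a), the largest ratio $N_\Gamma/N_{\rm iid}$ is $\Gamma\min\{N^{1/4},m\}$, up to powers of $\log N$. By part (c), every exponent below $5/4$ is exceeded by Lipschitz classes in some fixed dimension. Smoothness thus does not make the two models equivalent once the learner has further knowledge of the function.

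**Remark (the construction).** The lower bounds start from a task introduced by Gavinsky et al. (2019): find a sign vector that is weakly correlated with a hidden one. Ben-David and Blais (2020) turned it into their approximate index function by adding a table with one entry per sign vector. Thm. 3(a) and Thm. 5(a) use the same table. In query complexity, the resulting polynomial separation cannot be obtained with polynomial size, since composition holds up to logarithmic factors (Pednekar and Podder, 2026). Under correlated feedback it can, because transients hide weak signals and leave strong signals cheap to read. Thm. 5(b) uses strong signals to store the table as a hidden branching program.

**Time and space complexity.** Beyond running $\mathcal A$, COIN-T uses a constant number of arithmetic operations per pull and stores a constant number of values. COIN-W stores one weight per element of the cover and need not be computationally efficient.

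## 5 Application to Policy Search in MDPs

Let each arm $x$ be a stationary policy in an MDP, or a memoryless policy in a partially observable MDP. Suppose that its average reward $f(x)$ does not depend on the initial state, and that its Poisson equation has a solution $h_x$ of span at most $\Gamma$. The expected deviation over $\ell$ steps is then $\mathbb E[h_x(s_1)-h_x(s_{\ell+1})]$, so Assumption 1 holds. Thms. 2 and 4 therefore turn any iid optimizer for a class containing $f$ into a policy search method that uses a single trajectory. The bounds do not depend on the number of states or actions.

The environments behind Thm. 3 and Thm. 5(a,b) are themselves MDPs. The actions are the arms, and each policy in the search space repeats one action. The state records the position in a block of $\Gamma$ steps, the reward of that block, the arm that opened it, and a capped run length (App. C). It is a function of the observed history, so observing it gives no extra information. Every policy in the search space has bias span at most $2\Gamma$.

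**Bias span and geometric mixing.** Suppose instead that the $\ell$-th reward of a run has conditional bias at most $2^{-\lfloor\ell/\tau\rfloor}$. Rounding the last reward of an episode of length $\tau H$ then gives a coin with bias at most $2^{-H}$. By Lem. 2 below, every class is learnable with overhead $\widetilde O(\tau)$. In tabular MDPs, bounded bias span is enough for $\sqrt n$ regret (Boone and Zhang, 2024). Our lower bounds show that, for policy search over a general class, replacing geometric mixing by bounded span changes the exponent.

## 6 Discussion and Future Work

We have determined the worst-case price of correlated feedback for the sample complexity, the pseudo-regret and the regret. In each case a black-box simulation of the iid algorithm is optimal up to logarithmic factors.

Some questions remain. The class in Thm. 3(a) uses exponentially many arms at each scale, and we do not know the optimal pseudo-regret exponent when the number of arms is polynomial in $n$. We have assumed that $\Gamma$ is known and that the means stay away from $0$ and $1$. Finally, our results are worst-case over classes. It would be useful to have a criterion for a given class to have a small price, covering both classes of finite dimension and the classes handled by HCT-$\Gamma$.

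# Appendices

## A Proof of Thm. 1

Fix the history at the start of an episode on arm $x$. The environment does not anticipate future pulls. We may therefore generate an uninterrupted run of $x$, independent of the fresh variable $V$ or $I$, and view the episode as a prefix of that run.

The first lemma uses the martingale decomposition of Azar et al. (2013, 2014), applied to blocks of $\Gamma$ steps.

**Lemma 1 (Episodes).** *Conditionally on the history, for every $i\ge0$,*
$$|\mathbb E\bar r_i-f(x)|\le2^{-i},\qquad \mathbb E(\bar r_i-f(x))^2\le4\cdot2^{-i},\qquad \mathbb P\big(|\bar r_i-f(x)|>w_i\big)\le2e^{-\iota}.$$
*If the episode ends at a bounded stopping time, which may use private randomness, then the expected sum of $r_t-f(x)$ over the episode is at most $2\Gamma$ in absolute value.*

*Proof.* The first bound is Assumption 1. Let $J=2^i$, and let $S_j$ be $1/\Gamma$ times the sum of $r_t-f(x)$ over the first $j$ blocks. The conditional expectation of $S_J$ after $j$ blocks equals $S_j+b_j$, where $|b_j|\le1$ by Assumption 1. Given the past, each increment of this martingale lies in an interval of length $3$.

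Hence $\operatorname{Var}S_J\le9J/4$. Since $|\mathbb ES_J|\le1$, we get $\mathbb ES_J^2\le4J$. By the Azuma–Hoeffding inequality, $|S_J|\le1+\sqrt{9J\iota/2}\le4\sqrt{J\iota}$ with probability at least $1-2e^{-\iota}$. The second and third bounds follow from $\bar r_i-f(x)=S_J/J$.

For the last claim, extend the episode to a deterministic length. The stopped sum is the full sum minus the sum after the stopping time. Apply Assumption 1 at the start of the episode and at the stopping time. ∎

The next lemma compares approximate coins with exact ones. Let $(\mathcal K_j)$ be a filtration such that $\mathcal K_j$ determines the seed of $\mathcal A$ and $Y_1,\dots,Y_{j-1}$. Put
$$p_j=f(a_j),\qquad q_j=\mathbb P(Y_j=1\mid\mathcal K_j),\qquad U=\sum_{j=1}^N(q_j-p_j)^2 .$$

**Lemma 2 (Change of measure).** *Every function $\phi\in[0,1]$ of the transcript satisfies*
$$\mathbb E\phi\le2\,\mathbb E_f^{\rm iid}\phi+e^{-\iota}+\mathbb P\big(U>1/(144\iota)\big).$$

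*Proof.* Write $p(1)=p$ and $p(0)=1-p$, and let $\Lambda=\prod_jp_j(Y_j)/q_j(Y_j)$. Conditioning successively on $\mathcal K_N,\dots,\mathcal K_1$ gives $\mathbb E[\Lambda\phi]\le\mathbb E_f^{\rm iid}\phi$. Thus
$$\mathbb E\phi\le2\,\mathbb E_f^{\rm iid}\phi+\mathbb P(\Lambda<1/2).$$

From $\log u\le u-1$ we have
$$\log\frac{q_j(Y_j)}{p_j(Y_j)}\le\frac{(q_j-p_j)(Y_j-p_j)}{p_j(1-p_j)} .$$
Given $\mathcal K_j$, the right side has mean at most $\frac{16}3(q_j-p_j)^2$ and a range of length at most $\frac{16}3|q_j-p_j|$. Hoeffding's lemma therefore gives
$$\mathbb E\big[\Lambda^{-\kappa}e^{-9\kappa^2U}\big]\le1\qquad\text{for every }\kappa\ge1 .$$
Take $\kappa=4\iota$. If $\Lambda<1/2$ and $U\le1/(144\iota)$, the variable in this expectation is at least $2^{4\iota}e^{-\iota}\ge e^\iota$. Markov's inequality completes the proof. ∎

We now prove the theorem. The choice of parameters gives $H=O(\iota)$ and
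$$N4^{-H}\le10^{-4}/\iota,\qquad 2(H+1)e^{-\iota}\le2^{-H}.\tag{1}$$
The second inequality holds because $2(H+1)2^H\le2\cdot4^H\le8\cdot10^4N\iota\le e^\iota$.

**Step 1: Accuracy of COIN-T.** Let $\mathcal K_j$ contain everything before episode $j$. Suppose that $|\bar r_i-f(a_j)|\le w_i$ for all $i\le H$. Then $|\bar r_i-\bar r_H|\le2w_i$ for all $i$, so the returned bit equals $\mathbb I\{V\le\bar r_H\}$ wherever the episode stops. This indicator has mean $\mathbb E\bar r_H$. By Lem. 1 and (1),
$$|q_j-p_j|\le2^{-H}+2(H+1)e^{-\iota}\le2^{1-H}.$$
Thus $U\le1/(144\iota)$ almost surely, and Lem. 2 gives the claim.

**Step 2: Cost of COIN-T.** The episode continues past stage $i$ only if $|V-\bar r_i|\le2w_i$. Since $V$ is independent of the run, this has probability at most $4w_i$. The expected length is at most
$$\Gamma\Big(1+\sum_{i<H}2^i\cdot4w_i\Big)\le40\,\Gamma\sqrt{\iota2^H}=O(\Gamma N^{1/4}\iota^{3/4}).$$

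**Step 3: Cost of COIN-W and moments of $Z$.** Each episode has expected length at most $\Gamma(H+1)$. Since $\log|\mathcal G|=O(m\iota)$, a request costs at most $M\Gamma(H+1)=O(\Gamma m\iota^4)$ pulls in expectation.

Conditionally on the past, telescoping gives $\mathbb EZ=\mathbb E\bar r_H$. Lem. 1 gives $\mathbb E(\bar r_i-\bar r_{i-1})^2\le24\cdot2^{-i}$, so
$$\mathbb E(Z-q)^2\le2+2\sum_{i=1}^H2^i\,\mathbb E(\bar r_i-\bar r_{i-1})^2\le50H=\frac1{12\lambda}.$$

**Step 4: Accuracy of COIN-W.** Let $\mu=\mathbb EZ-q\in[-1,1]$. The inequality $e^{\pm\psi(u)}\le1\pm u+u^2$ holds for all real $u$. Hence
$$\mathbb E\,e^{\pm\psi(\lambda d_g(Z-q))}\le1\pm\lambda d_g\mu+\lambda d_g^2/12.\tag{2}$$
With the plus sign, the right side is at most $(1+\lambda d_g\mu)e^{\lambda d_g^2/6}$. Since $\sum_gW(g)d_g=0$, the total weight is a supermartingale. Its final value is therefore at most $|\mathcal G|e^\iota$, except with probability $e^{-\iota}$.

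Choose $g^\circ\in\mathcal G$ within $2^{-H}$ of $f$, and write $d=d_{g^\circ}$. Then $|\mu-d|\le2^{1-H}$, so $d\mu\ge d^2/2-2\cdot4^{-H}$. By (2) with the minus sign, an update multiplies $1/W(g^\circ)$ by a factor whose conditional mean is at most
$$\exp\big(-\lambda d\mu+\lambda d^2/4\big)\le\exp\big(-\lambda d^2/4+2\lambda4^{-H}\big).$$
By Markov's inequality, except with probability $e^{-\iota}$, after all $NM$ updates we have
$$\frac\lambda4\sum d^2-2\lambda NM4^{-H}\le\log W(g^\circ)+\iota .$$

Now let $\mathcal K_j$ contain everything before the bit $Y_j$ is drawn, so that $q_j$ is the average of the $M$ predictions. Each prediction satisfies $(q-f(a_j))^2\le2d^2+2\cdot4^{-H}$. Outside the two exceptional events, Jensen's inequality and (1) give
$$U\le\frac{8(\log|\mathcal G|+2\iota)}{\lambda M}+18N4^{-H}\le\frac1{144\iota}.$$
Lem. 2 completes the proof, since $3e^{-\iota}\le\delta$. ∎

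## B Proofs of Thms. 2 and 4

**Proof of Thm. 2.** Take an iid algorithm for horizon $N$ and run it through COIN with $\delta=1/(2N)$. Then choose one of its $N$ requests uniformly at random and pull that arm for all remaining steps. For the analysis, we let the simulation finish even if it passes step $n$.

Apply Thm. 1 to $\phi=N^{-1}\sum_j(f^*-f(a_j))$. This gives $\mathbb E\phi=\widetilde O(N^{\alpha-1})$. All pulls for request $j$ are on arm $a_j$, and their conditional expected number is at most $\omega$. Hence
$$\mathbb E\bar R_n\le(N\omega+n)\,\mathbb E\phi=\widetilde O\big((N\omega+n)N^{\alpha-1}\big).\tag{3}$$

Write $u=n/\Gamma$. For (a), use COIN-T with $N=\lceil u^{4/5}\rceil$. For (c), the bound is trivial if $u<m$; otherwise use COIN-W with $N=\lceil u/m\rceil$. In both cases $N\omega=\widetilde O(n)$, and (3) gives the claim.

For (b), use COIN-T. The first $n$ steps split into at most $N+1$ episodes, each ending at a bounded stopping time. By Lem. 1,
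$$\mathbb ER_n\le\mathbb E\bar R_n+2\Gamma(N+1).$$
With $N=\lceil\min\{u^{4/5},u^{1/(2-\alpha)}\}\rceil$, both terms are $\widetilde O(\Gamma u^\beta)$. ∎

**Proof of Thm. 4.** Use the cheaper variant with $\delta=1/30$, and abort after $10N\omega$ pulls. Apply Thm. 1 to the indicator that the output is not $\epsilon$-optimal, and Markov's inequality to the number of pulls. The failure probability is at most $2/10+1/30+1/10=1/3$. ∎

## C Lower Bounds

We build *base environments* that satisfy Assumption 1 with constant $1/4$, and then *stretch* them. Stretching divides time into blocks of $\Gamma$ steps. The first arm of each block is passed to the base environment. The resulting reward is paid at every step of the block, whichever arms are pulled in the rest of it.

**Lemma 3 (Stretching).** *The stretched environment is $\Gamma$-mixing with the same mean. A learner making $\Gamma B$ pulls in it can be simulated with $B$ pulls of the base environment.*

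*Proof.* Start a run of $x$ at any step. The rest of the current block contributes at most $3\Gamma/4$ in absolute value, because $|r_t-f(x)|\le3/4$. The expected contribution of the later steps is $\Gamma$ times a convex combination of two expected partial sums in the base environment. It is thus at most $\Gamma/4$ in absolute value. The second claim follows from the definition. ∎

### C.1 The address problem

Let $k$ be a large power of $16$, and put
$$\eta=\frac1{8\sqrt k},\qquad L=2\sqrt k,\qquad B=k^{5/4},\qquad\theta=\sqrt k\,\log k .$$
A hidden vector $\sigma\in\{\pm1\}^k$ defines $k$ *address arms* with means $1/2+\eta\sigma_i$. A *key* $y\in\{\pm1\}^k$ is *valid* if $\langle y,\sigma\rangle\ge\theta$. In particular, $\sigma$ itself is valid.

**Lemma 4 (Finding a key with iid rewards).** *For every $\sigma$, $O(k\log^2k)$ iid pulls produce a valid key with probability at least $1-1/k$.*

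*Proof.* Let $\nu=2j+1$ be the least odd integer above $512\log^2k$. Pull each address arm $\nu$ times, and let $y_i=\pm1$ record the majority. The probability of a majority of ones among $\nu$ Bernoulli$(p)$ variables has derivative $\nu\binom{2j}j(p(1-p))^j$ in $p$.

We have $\binom{2j}j4^{-j}\ge(2\nu)^{-1/2}$ and, for large $k$, $(1-4\eta^2)^j\ge1/2$. So the derivative is at least $\sqrt{\nu/8}$ when $|p-1/2|\le\eta$. It follows that $\mathbb E\langle y,\sigma\rangle\ge k\eta\sqrt{\nu/2}\ge2\theta$. By Hoeffding's inequality, the failure probability is at most $e^{-\theta^2/(2k)}\le1/k$. ∎

In the *slow environment*, an address arm pays exactly $1/2$ on the first $L$ pulls of every run. All other pulls, of any arm, give independent Bernoulli rewards with the correct mean. This is a base environment, since $L\eta=1/4$. With $B$ pulls, a learner obtains Bernoulli samples from at most $B/L$ address arms.

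This leads to the following *guessing game*. A player adaptively draws $B$ samples from at most $B/L$ distinct address arms, and then lists at most $B+1$ keys. The player wins if some listed key is valid.

**Lemma 5 (Guessing game).** *If the coordinates of $\sigma$ are $2k^{1/4}$-wise independent uniform signs, the winning probability is $o(1)$ as $k\to\infty$, uniformly over players and over such priors.*

*Proof.* We may assume that the player is deterministic. Write the $j$-th sample as a sign $\xi_j$ with mean $2\eta\sigma_{i_j}$.

**Step 1: The uniform prior.** Under the uniform prior, the posterior is a product measure. Let $\mu$ be its mean vector, which is a martingale starting at $0$. A sample $\xi$ from arm $i$ changes only $\mu_i$, to $(\mu_i+2\eta\xi)/(1+2\eta\xi\mu_i)$. The change is at most $4\eta$ in absolute value, so at the end $\mathbb E\|\mu\|_2^2\le16B\eta^2$. At most $B/L$ coordinates are nonzero, and therefore
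$$\mathbb E\|\mu\|_1^2\le\frac BL\cdot16B\eta^2=\frac k8 .\tag{4}$$

Let $r=\lceil\log k\rceil$ and define
$$\Pi=\mathbb I\{\|\mu\|_1>\theta/2\}+\sum_{y\text{ listed}}\Big(\frac{2\langle y,\sigma-\mu\rangle}{\theta}\Big)^{2r}.$$
This variable is nonnegative, and it is at least $1$ whenever the player wins. By (4), its first term has mean at most $1/(2\log^2k)$.

Given the samples, Hoeffding's inequality gives $\mathbb P(|\langle y,\sigma-\mu\rangle|>v)\le2e^{-v^2/(2k)}$. Hence $\mathbb E\langle y,\sigma-\mu\rangle^{2r}\le2(2kr)^r$. For large $k$, each summand of $\Pi$ thus has mean at most $2(8r/\log^2k)^r\le k^{-2}$. We conclude that $\mathbb E\Pi=o(1)$.

**Step 2: Limited independence.** Keep $\mu$ as the same function of the samples. For fixed samples, $\Pi$ is a polynomial of degree at most $2r$ in $\sigma$, and $0\le\Pi\le k^{r+2}$ for large $k$. Let $\mathbb E_0$ denote expectation when the $\xi_j$ are fair independent signs. For every $\sigma$,
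$$\mathbb E[\Pi\mid\sigma]=\mathbb E_0\Big[\Pi\sum_{S\subseteq[B]}(2\eta)^{|S|}\prod_{j\in S}\sigma_{i_j}\xi_j\Big].$$

Under $\mathbb E_0$ the variables $\sigma_{i_j}\xi_j$ are also fair independent signs, so the terms of the sum are orthogonal. Put $a=k^{1/4}$. The terms with $|S|>a$ have total squared norm
$$\sum_{l>a}\binom Bl(4\eta^2)^l\le4^{-a}(1+16\eta^2)^B\le4^{-a}e^{a/4}\le e^{-a}.$$
Their contribution is at most $k^{r+2}e^{-a/2}=o(1)$ in absolute value, for every $\sigma$.

The remaining terms contribute a polynomial in $\sigma$ of degree at most $a+2r\le2k^{1/4}$. Its mean under the given prior equals its mean under the uniform prior. By Step 1, $\mathbb E\Pi=o(1)$. ∎

There is such a prior with at most $k^{2k^{1/4}}$ points. Draw a uniform polynomial of degree less than $2k^{1/4}$ over the field with $k$ elements, and let one fixed bit of its value at the $i$-th element determine $\sigma_i$. We denote the support of this prior by $\Sigma_k$.

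### C.2 Proofs of Thm. 5(a) and Thm. 3(a)

**Step 1: One scale.** Fix $\Delta\in[2\eta,1/4]$. The class $\mathcal F(k,\Delta)$ has one function for each $\sigma\in\Sigma_k$. Its arms are the address arms and one arm per key. A key arm has mean $1/2+\Delta$ if the key is valid, and $1/2$ otherwise. Every arm other than a valid key has gap at least $\Delta/2$.

Draw $\sigma$ from the prior above and use the slow environment. Until a valid key is pulled, the interaction can be coupled exactly with one in which all key arms have mean $1/2$. In that interaction, a learner with $B$ pulls is a player of the guessing game, who lists the keys that it pulls or outputs. Lems. 3 and 5 give the following, for all $k$ above an absolute constant $k_0$:

> (∗) In the stretched slow environment, any arm chosen after at most $\Gamma B$ pulls is a valid key with probability at most $1/2$.

Take $\Delta=1/4$. Then (∗), Lem. 4 and the size of $\Sigma_k$ prove Thm. 5(a).

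**Step 2: All scales.** Let $k$ range over the powers of $16$ above $k_0$, and put $\Delta_k=k^{\alpha-1}/4$. This lies in $[2\eta,1/4]$ because $1/2\le\alpha<1$. Take the disjoint union of the arm sets of all scales. Let $\mathcal F_\alpha$ be the union of the classes $\mathcal F(k,\Delta_k)$, with each function extended by $1/2$ on the other scales.

**Step 3: The iid regret.** For horizon $n\ge2$, visit the scales in increasing order. At scale $k$, repeat the following $\lceil\log_2n\rceil$ times. Compute a key by Lem. 4, pull it $\lceil4\Delta_k^{-2}\log n\rceil$ times, and commit to it if its average exceeds $1/2+\Delta_k/2$. Each test errs with probability at most $n^{-2}$, and at most $n$ tests begin before the horizon.

Suppose that the true scale satisfies $k\le n$, and note that $\Delta_k^{-2}\le16k$ at every scale. With probability at least $1-2/n$, all but $O(k\log^3n)$ steps are spent on a valid key. Every gap is at most $2\Delta_k$, so the expected regret is $O(k^\alpha\log^3n)$. If instead $k>n$, the expected regret is at most $2n\Delta_k\le n^\alpha$. Thus $\mathcal F_\alpha$ has iid exponent $\alpha$.

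**Step 4: The correlated regret.** Choose the least scale with $k^{5/4}\ge n/\Gamma$, so that $k=O((n/\Gamma)^{4/5})$. Use the prior and environment of Step 1. Arms of the other scales give no information. By (∗), each $x_t$ with $t\le n$ is a valid key with probability at most $1/2$. Hence $\mathbb E\bar R_n\ge n\Delta_k/4$.

The reward of a block always has conditional mean at most $f^*$. This mean is at most $f^*-\Delta_k/2$ unless the block opens with a valid key. Hence $\mathbb ER_n\ge n\Delta_k/4$ as well. Finally, $n\Delta_k=\Omega(\Gamma(n/\Gamma)^{(4\alpha+1)/5})$. ∎

### C.3 Proof of Thm. 3(b)

For each $k=2,4,8,\dots$, take $k$ new pairs of arms $(u_i,v_i)$ and put $\Delta_k=k^{\alpha-1}/8$. The class $\mathcal F'_\alpha$ has one function for each pair. It takes the value $1/4$ at $u_i$, the value $1/2+\Delta_k$ at $v_i$, and $1/2$ elsewhere.

**Step 1: The iid regret.** Go through the arms $u_i$ in order of scale and pull each one $O(\log n)$ times. Commit to $v_i$ as soon as the average of $u_i$ is below $3/8$. With probability at least $1-1/n$, no test errs. If the true scale is $k$, the expected regret is $O(\Delta_k\min\{n,k\log n\}+\log n)=O(n^\alpha\log n)$.

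**Step 2: The correlated regret.** In the base environment, the first pull of every run pays $3/8$, and the other pulls are Bernoulli with the correct mean. Its mixing constant is at most $1/4$. Define the cost of a pull as $f^*$ minus the conditional mean of its reward. Costs are nonnegative. The first pull of a run costs at least $1/8$, and every pull of a suboptimal arm costs at least $\Delta_k$.

Choose the special pair uniformly at scale $k$. Until the learner touches that pair, its observations do not depend on the choice. So, with probability at least $1/2$, the special pair is not among the first $k/2$ pairs of this scale that it touches. On this event, the learner either starts at least $k/2$ runs or never pulls the optimal arm. After stretching,
$$\mathbb ER_n\ge\frac\Gamma2\min\Big\{\frac k{16},\ \lfloor n/\Gamma\rfloor\Delta_k\Big\}.$$
Choosing $k$ within a factor $2$ of $(n/\Gamma)^{1/(2-\alpha)}$ proves the claim. ∎

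### C.4 Proof of Thm. 5(b,c)

We replace the table of keys by a branching program that computes $\langle y,\sigma\rangle$. Random names make it look like a tree to any learner with few queries, as in the classical lower bound of Childs et al. (2003).

**Step 1: The program.** Layer $0$ has the single state $(0,1)$, with a public name. Each layer $j=1,\dots,k$ has states $(c,z)\in\mathbb Z_{2k+1}\times[k^3]$, of which there are at most $3k^4$. In each of these layers, an independent uniform injection gives every state a name in $\{0,1\}^b$, where $2^b=k^6$.

For $e=\pm1$, the $e$-successor of a state $(c,z)$ in layer $j-1$ is the state $(c+e\sigma_j,z')$ in layer $j$. The tag $z'$ is uniform and independent for each state and each $e$. A state in layer $k$ is *accepting* if the representative of $c$ in $[-k,k]$ is at least $\theta$. The path labelled $y$ thus ends in an accepting state exactly when $y$ is valid.

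**Step 2: The class.** Fix $\Delta\in[2\eta,1/4]$. Besides the address arms, there are two kinds of arms.

- A *pointer arm* $(j,v,e,l)$ has mean $1/2-\Delta$ if $v$ names a state of layer $j-1$ and bit $l$ of the name of its $e$-successor is $1$. Otherwise its mean is $1/2$.
- A *terminal arm* $v$ has mean $1/2+\Delta$ if $v$ names an accepting state, and $1/2$ otherwise.

The class contains all functions obtained from some $\sigma$ and some program. It has $k+2bk^7+k^6\le k^8$ arms. Every arm other than an accepting terminal has gap at least $\Delta/2$.

An iid learner finds a valid key by Lem. 4 and follows its path. It reads each of the $kb$ bits with $O(\Delta^{-2}\log k)$ pulls and error probability at most $k^{-2}$. It thus finds an optimal arm with probability $1-o(1)$ in $O(k\Delta^{-2}\log^2k)$ pulls.

**Step 3: Reduction to the guessing game.** Draw $\sigma$ uniformly, draw the program as above, and use the slow environment. We strengthen the learner as follows. A pointer pull reveals the full name of the successor, or reveals that $v$ names no state. A terminal pull reveals whether $v$ is accepting. We count the output as one more query, so there are at most $B+1$ queries to the program. A name is *seen* in a layer once it has been queried or returned for that layer.

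Consider an ideal oracle that maintains a tree of discovered paths, whose root has the public name. Suppose that a pointer query for layer $j$ uses the name of a discovered node at depth $j-1$. The oracle then returns the name of that node's $e$-child. If the child is new, its name is drawn uniformly from the unseen names of layer $j$. All other pointer queries are answered "no state", and all terminal queries are answered "not accepting".

This oracle does not depend on $\sigma$. A learner interacting with it is therefore a player of the guessing game, who lists the discovered paths of length $k$. By Lem. 5, one of these paths is valid with probability $o(1)$.

Now fix $\sigma$ and reveal the real program as it is queried. Call it a failure when one of the following happens.

1. A query uses an unseen name that belongs to a state.
2. A newly revealed successor is a state that was already discovered.
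3. A discovered path of length $k$ is a valid key.

Before any failure, distinct discovered paths lead to distinct states, so each new edge has a fresh uniform tag. The name of an undiscovered state is uniform among the unseen names of its layer. At each query, the first two events therefore have conditional probabilities at most $3k^4/(k^6-B-1)$ and $(B+1)/k^3$. If neither occurs, the answer has the ideal law.

The real and ideal interactions can thus be coupled until the first failure. The total probability of a failure is $O(Bk^{-2}+B^2k^{-3})+o(1)=o(1)$. Without a failure, no accepting terminal is queried or output. By Lem. 3, $N_\Gamma(\mathcal F,\Delta/4)>\Gamma B$. Taking $\Delta=1/4$ proves (b).

**Step 4: Lipschitz functions.** Divide $[0,1]^D$ into cubes of side $h=1/\lceil k^{8/D}\rceil$, and put $\Delta=h/2$. This lies in $[2\eta,1/4]$ for large $k$, because $D>16$. Assign a different cube to each arm of Step 2, and assign dummy arms of mean $1/2$ to the remaining cubes.

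For a point $z$, let $x(z)$ be the arm of its cube and $o(z)$ the center of that cube. Define
$$\chi(z)=1-\frac{2\|z-o(z)\|_\infty}h,\qquad \tilde f(z)=\frac12+\chi(z)\Big(f(x(z))-\frac12\Big).$$
The function $\tilde f$ is $1$-Lipschitz on each cube and equals $1/2$ on cube boundaries, so it is $1$-Lipschitz on $[0,1]^D$. By pulling only centers, the iid learner of Step 2 succeeds with $O(k^{1+16/D}\log^2k)$ pulls.

For the lower bound, answer a pull of $z$ by pulling $x(z)$ in the slow environment and paying $1/2+\chi(z)(r-1/2)$, where $r$ is the reward obtained. This is a base environment with mean $\tilde f$, and a learner in the discrete problem can simulate it. A point $z$ is $\Delta/4$-optimal only if $x(z)$ is an accepting terminal. Step 3 and Lem. 3 now prove (c) with $\epsilon=\Delta/4$. ∎

## References

Audiffren, J. and Ralaivola, L. Stationary mixing bandits. arXiv:1406.6020, 2014.

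Azar, M. G., Lazaric, A., and Brunskill, E. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013.

Azar, M. G., Lazaric, A., and Brunskill, E. Online stochastic optimization under correlated bandit feedback. *ICML*, 2014. arXiv:1402.0562.

Bardenet, R., Doucet, A., and Holmes, C. Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. *ICML*, 2014.

Ben-David, S. and Blais, E. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020. arXiv:2002.10809.

Boone, V. and Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. *COLT*, 2025. arXiv:2506.14746.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. $\mathcal X$-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

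Buyukkalayci, K., Hanna, O., and Fragouli, C. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 2012.

Childs, A. M., Cleve, R., Deotto, E., Farhi, E., Gutmann, S., and Spielman, D. A. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

Dorfman, R. and Levy, K. Y. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

Fiez, T., Sekar, S., and Ratliff, L. J. Multi-armed bandits for correlated Markovian environments with smoothed reward feedback. arXiv:1803.04008, 2018.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Gavinsky, D., Lee, T., Santha, M., and Sanyal, S. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.

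Glynn, P. W. and Rhee, C.-H. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A, 2014.

Hanneke, S. and Wang, K. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.

Hira, T., Boone, V., Ayesta, U., and Verloop, I. M. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

Kleinberg, R., Slivkins, A., and Upfal, E. Multi-armed bandits in metric spaces. *STOC*, 2008.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G. O. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

Pednekar, S. and Podder, S. Composition theorem for randomized query complexity. arXiv:2611.08574, 2026.
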